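# Near-optimal effect size of conditional independence tests in linear Gaussian models with bounded latent confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal discovery misses true links when its conditional independence tests have low effect size. We ask how close the effect size can come to the information-theoretic limit, for linear Gaussian models with latent confounders and no selection variables. To every maximal ancestral graph we attach polynomially many partial correlation tests. If their effect sizes lie below an explicit threshold, then the Kullback–Leibler divergence to the graph's model, per variable, is at most $25W^3\lambda^{-2}$ times the largest of them. Here $W$ measures the range of the bidirected edges, and $\lambda$, assumed positive, is the smallest eigenvalue of the fitted noise correlation matrix. The factor involves neither the number of time steps nor the coefficients of directed edges, such as autodependencies. The exponent of $\lambda$ is optimal. Given independent samples and a lower bound on $\lambda$, an exhaustive search with these tests recovers the Markov equivalence class. It needs only polynomially more samples than the best tests need to reject the inequivalent graphs with no more edges. The new tests may condition on non-ancestors of the tested pair. Pairwise tests that condition only on ancestors, the ideal pursued by LPCMCI, can be exponentially weaker even when $W$ and $1/\lambda$ are bounded.

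## 1 Introduction

Methods such as FCI [18] learn causal structure from tests of conditional independence (CI). They can eliminate a wrong graph only by rejecting an independence that it implies. Gerhardus and Runge [7] traced the poor recall of these methods on autocorrelated time series to the low effect size of their tests. Their LPCMCI algorithm responds by conditioning on known parents and avoiding known non-ancestors. They compare this choice with that of SVAR-FCI and leave its optimality open.

Behind this lies a question about the constraint-based approach as a whole. When all tests of a wrong graph are weak, do the data hold little evidence against it, or do the tests fail to extract the evidence? Without latent confounders the chain rule settles the matter, because the log-likelihood ratio is a sum of CI statistics. With latent confounders that identity is lost.

Our **main contribution** is an inequality that replaces it for Gaussian distributions and arbitrary maximal ancestral graphs (MAGs) without selection variables. We introduce *staircase tests*. Together with one local test per variable, they capture the evidence per variable, up to a saturation level, within a factor that depends only on the range and strength of the confounding (Theorem 1). For independent samples and bounded confounding strength, this gives a discovery procedure whose sample size is polynomially close to the best possible for the distribution at hand (Theorem 2). Our **further contributions** are two lower bounds. Pairwise tests with only ancestors as conditions can lose an exponential factor (Theorem 3), and the dependence on confounding strength is optimal (Theorem 4).

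**Outline.** Section 2 sets up the problem and reviews earlier results. Section 3 introduces the tests and their guarantees, Sec. 4 treats sharpness, Sec. 5 treats time series, and Sec. 6 discusses limitations. Proofs are in the Supplementary Material (SM).

## 2 Effect size and evidence in the presence of latent confounders

### 2.1 Preliminaries

Let $X=(X_1,\dots,X_n)$, $n\ge2$, have a centered, non-singular Gaussian law $P$. Let $\mathcal M$ be a MAG on $V=\{1,\dots,n\}$ with directed and bidirected edges (see Sec. S1 for terminology). The graph is a hypothesis, and $P$ need not be Markov or faithful to it.

Number the vertices so that parents precede children. Choose an integer $w\ge1$ with $|i-j|\le w$ for every edge $i\leftrightarrow j$, and call $W=2w+1$ the *range*. One can always take $w=n-1$. For $N$ time series with time-ordered edges and bidirected edges up to lag $\tau$, one can take $w=N(\tau+1)$, however long the series are.

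Let $\mathcal N(\mathcal M)$ be the set of centered non-singular Gaussian laws that satisfy all m-separations of $\mathcal M$. Writing $D$ for Kullback–Leibler divergence, define the *evidence* against $\mathcal M$ by
$$D(P\|\mathcal M)=\inf_{Q\in\mathcal N(\mathcal M)}D(P\|Q).$$
The *effect size* of a test of the m-separation $A\perp B\mid S$ is the conditional mutual information $I(A;B\mid S)$ under $P$. If $A$ is a single vertex, it equals $-\frac12\log(1-\rho^2)$, where $\rho$ is the (multiple) partial correlation. Always
$$I(A;B\mid S)\le D(P\|\mathcal M).\tag{1}$$

The evidence also limits methods that do not use CI tests. Say that a test *refutes* $\mathcal M$ if it rejects with probability at most $1/8$ under every law in $\mathcal N(\mathcal M)$ and at least $1/2$ under $P$. If any test refutes $\mathcal M$ from $m_0$ independent copies of $X$, then
$$D(P\|\mathcal M)\ge 0.4/m_0.\tag{2}$$

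To measure confounding strength, regress each $X_v$ on its parents in $\mathcal M$. Let $e_v$ be the residual, scaled to unit variance, and let $R$ be the correlation matrix of the residuals. Put
$$\Omega_{ij}=\begin{cases}R_{ij}&\text{if } i=j\text{ or }i\leftrightarrow j,\\ 0&\text{otherwise,}\end{cases}\qquad \lambda=\lambda(P,\mathcal M)=\lambda_{\min}(\Omega).$$
If $\lambda>0$, the regression coefficients, the residual variances and the noise correlation matrix $\Omega$ define a linear structural causal model (SCM) on $\mathcal M$. Its law is the *fit* $P_{\mathcal M}\in\mathcal N(\mathcal M)$.

### 2.2 Existing results

For **DAGs** the chain rule gives
$$D(P\|\mathcal M)=\sum_v I\big(v;\{1,\dots,v-1\}\setminus pa(v)\mid pa(v)\big).$$
This underlies the agreement between test-based and score-based selection [4]; see [20] for a recent Gaussian use. Kenig [11] shows that the sum bounds the violation of every d-separation, and that the intersection axiom has no such approximate version.

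For **MAGs**, several lists of independencies are known to define the model. These include the ordered local Markov property [15] and, for Gaussian laws, the pairwise property that conditions on all ancestors of the pair [16, 17]. Kang and Tian [10] show that one statement per vertex suffices for linear models without directed mixed cycles. Our local tests are their statements. Hu and Evans [9] construct lists of independencies for MAGs and propose scoring graphs by their violation. These results identify when the evidence is zero. We know of no earlier bound on the evidence in terms of approximate violations for general MAGs. The likelihood itself can be multimodal on four variables [6].

**Finite-sample guarantees** for FCI and RFCI assume a form of strong faithfulness [2], a restrictive condition [19]. Choosing a sparsest compatible graph weakens the required assumptions [1, 14], and we borrow that principle.

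Our proof uses the classical fact that swapping two neighbors in a Gram–Schmidt ordering is a plane rotation. This appears in the theory of Schur parameters [3] and in work on equivalence of Gaussian graphs [8]. We combine it with the ancestral structure of a MAG.

### 2.3 On confounding strength, autocorrelation, and effect size

For a DAG, $\lambda=1$. If each vertex has at most $d$ spouses and their residual correlations with it are at most $r$ in absolute value, then $\lambda\ge1-dr$.

If $P$ comes from a linear SCM on $\mathcal M$, then $\lambda$ is the smallest eigenvalue of the noise correlation matrix, whatever the directed coefficients are. Autocorrelation carried by directed edges therefore does not reduce $\lambda$, even at a unit root. Persistence that must be represented by bidirected edges, as for an autocorrelated hidden series, does affect $\lambda$ and $W$.

In [7] the effect size of a link is a minimum over tests, because one acceptance deletes the link. We retain a graph only if it passes all of its tests. The relevant quantity is then the maximum over those tests.

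### 2.4 Motivational example

Consider four series on the time steps $t=1,\dots,T$, with $T\ge2$, all equal to zero at time $0$:
$$X_t=aX_{t-1}+bU_{t-1}+\varepsilon^X_t,\qquad Y_t=aY_{t-1}+bZ_{t-1}+\varepsilon^Y_t,\qquad U_t=\varepsilon^U_t,\qquad Z_t=\varepsilon^Z_t.\tag{3}$$
The coefficients $a,b$ are arbitrary. The noises share hidden sources:
$$\varepsilon^X_t=\xi_t+\varepsilon^U_t,\qquad \varepsilon^Y_t=\zeta_t+\varepsilon^Z_t.$$
The variables $\varepsilon_1^U$ and $\varepsilon_1^Z$ have variance $5$. They and the blocks $(\xi_t,\zeta_t,\varepsilon^U_{t+1},\varepsilon^Z_{t+1})$ are mutually independent centered Gaussians. Block $t$ has covariance
$$\begin{pmatrix}1&c_t&0&2\\ c_t&1&2&0\\ 0&2&5&0\\ 2&0&0&5\end{pmatrix},\qquad\text{where}\quad c_T=\frac1{10},\quad c_t=-\frac{4c_{t-1}}{1-c_{t-1}^2}\quad(t\ge2).\tag{4}$$
The recursion is solved backwards in $(-1,1)$, so $|c_t|\le4^{t-T}/10$.

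Let $\mathcal M_T$ have the edges
$$X_t\to X_{t+1}\leftarrow U_t,\qquad U_t\leftrightarrow X_t,\qquad X_{t+1}\leftrightarrow Y_t\leftrightarrow U_{t+1},$$
together with their images under exchanging $(X,U)$ and $(Y,Z)$. This graph is wrong: it omits the links $X_t\leftrightarrow Y_t$, whose noise covariances are $c_t$.

The last omitted link has fixed strength. Yet for every $t\ge2$, the partial correlation of $X_t$ and $Y_t$ given their ancestors is zero, because the previous omitted link cancels it. The error remains visible only at $t=1$, where it is exponentially small. Thus a list of tests can define the model exactly and still be almost blind to a fixed departure from it.

## 3 Staircase tests

### 3.1 Local tests and crossed pairs

For a vertex $v$, let
$$F_v=V\setminus de\big(\{v\}\cup sp(v)\big).$$
This set is ancestral and contains all proper ancestors of $v$.

**Definition 1 (Local tests and crossed pairs).** The *local test* at $v$ is $v\perp F_v\setminus pa(v)\mid pa(v)$. Distinct vertices $i,j$ form a *crossed pair* if they are not spouses, $i\notin F_j$, and $j\notin F_i$.

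In a crossed pair neither vertex is an ancestor of the other, and each has a spouse that is a proper ancestor of the other. Confounding at positive lags in both directions between two autocorrelated series produces this pattern. The local tests directly control the residual correlations of all other pairs of non-spouses.

### 3.2 Introducing staircases

For a crossed pair $i,j$, put $A=an(\{i,j\})$ and $C=A\cap F_i\cap F_j$. List in increasing order
$$A\setminus(F_j\cup\{j\})=\{x_1,\dots,x_k\},\qquad A\setminus(F_i\cup\{i\})=\{y_1,\dots,y_l\}.$$
Color a vertex of $A$ red if it lies in the district of $i$ in the subgraph induced on $A$. Color it blue otherwise.

**Definition 2 (Staircase tests).** The *staircase tests* of the crossed pair are
$$x_s\perp y_t\ \big|\ C\cup\{x_1,\dots,x_{s-1}\}\cup\{y_1,\dots,y_{t-1}\}$$
for all $s,t$ such that $x_s$ and $y_t$ have different colors.

The conditions are ancestors of $i$ or $j$. They need not be ancestors of the tested vertices $x_s,y_t$.

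**Lemma 1 (Staircases are valid).** *For every crossed pair in a MAG:*

**1.)** *The set $C$ and the two lists partition $A$. Moreover, $x_k=i$ is red and $y_l=j$ is blue.*

**2.)** *We have $|i-j|\le w$ and $k+l-1\le W$.*

**3.)** *Every staircase test is an m-separation of $\mathcal M$.*

The local tests are m-separations too (Lemma S1). We call the local and staircase tests together *the tests of $\mathcal M$*. There are $O(nW^3)$ of them.

### 3.3 Effect size of the tests

Let $\Delta_v$ be the largest effect size among the local test at $v$ and the staircase tests of crossed pairs containing $v$. A local test with $F_v=pa(v)$ has effect size zero. Put $\Delta=\max_v\Delta_v$. Define $\delta_v\ge0$ by $\Delta_v=-\frac12\log(1-\delta_v^2)$, so that $\delta_v^2\le2\Delta_v$.

**Theorem 1 (Near-optimal effect size).** *Let $P$ be a centered non-singular Gaussian law and $\mathcal M$ a MAG of range $W$, with $\lambda=\lambda(P,\mathcal M)>0$.*

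**1.)** *If $\Delta\le\lambda^2/(100W^4)$, then*
$$\Delta\ \le\ D(P\|\mathcal M)\ \le\ D(P\|P_{\mathcal M})\ \le\ \frac{25W^3}{\lambda^2}\sum_{v=1}^n\Delta_v.\tag{5}$$

**2.)** *Whatever the value of $\Delta$,*
$$\Delta\ \ge\ \frac{\lambda^2}{100W^3}\,\min\Big\{\frac{D(P\|\mathcal M)}{n},\ \frac1W\Big\}.\tag{6}$$

So if all tests of $\mathcal M$ are weak, an explicit model on $\mathcal M$ nearly reproduces $P$. By (1), the right side of (5) then also bounds the violation of every other m-separation.

The theorem is a deterministic statement about covariance matrices. It therefore also applies to any non-singular sample covariance, including that of a lagged data matrix. There it compares the CI statistics with the Gaussian deviance at the global optimum of the likelihood.

The main step is a bound with no condition number in it.

**Lemma 2 (Rotation lemma).** *Let $x_1,\dots,x_k,y_1,\dots,y_l$ be linearly independent vectors in a real Hilbert space. Color each red or blue, with $x_k$ red and $y_l$ blue. Let $\gamma_{st}$ be the inner product of the unit residuals of $x_s$ and $y_t$ given $x_1,\dots,x_{s-1},y_1,\dots,y_{t-1}$. Assume $|\gamma_{st}|\le\delta$ whenever $x_s$ and $y_t$ differ in color.*

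*Let $g$ be the unit residual of $x_k$ given $x_1,\dots,x_{k-1}$, and $g'$ that of $y_l$ given $y_1,\dots,y_{l-1}$. Then*
$$|\langle g,g'\rangle|\le\sqrt2\,(k+l-1)\,\delta.$$

**Lemma 3 (Residual correlations).** *If $i\ne j$ are not spouses, then*
$$|R_{ij}|\le\frac{W+2}{\sqrt2}\,(\delta_i+\delta_j).$$

In the example, errors are multiplied by about four at each step. Along a staircase they pass through orthogonal matrices, so they can only add up.

### 3.4 A discovery algorithm

**Algorithm 1.** *Input:* $m$ independent samples, a set $\mathfrak M$ of candidate MAGs, and $\alpha,\lambda_0\in(0,1)$.

1. Let $\hat P$ be the centered Gaussian law with the empirical second moments. Put $\epsilon=3\big(\sqrt n+\sqrt{2\log(2/\alpha)}\big)/\sqrt m$.
2. Discard every $\mathcal M\in\mathfrak M$ with $\lambda(\hat P,\mathcal M)<\lambda_0/2$.
3. Discard every $\mathcal M$ that has a test whose (multiple) partial correlation under $\hat P$ exceeds $2\epsilon$ in absolute value.
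4. Return the Markov equivalence class of a remaining graph with the fewest edges, if there is one.

Step 2 enforces the bound on confounding strength. It is the only use of the data other than CI tests. Time order and other background knowledge can be built into $\mathfrak M$.

Call $\mathcal M\in\mathfrak M$ a *rival* of $\mathcal M^*$ if it has no more edges than $\mathcal M^*$ and is not Markov equivalent to it.

**Theorem 2 (Near-optimal sample size).** *Let all graphs in $\mathfrak M$ admit the range $W\le2n$. Assume that*

*i) $P\in\mathcal N(\mathcal M^*)$ for some $\mathcal M^*\in\mathfrak M$ with $\lambda(P,\mathcal M^*)\ge\lambda_0$, and*

*ii) each rival of $\mathcal M^*$ is refuted by some test from $m_0$ independent samples.*

*There is a universal constant $K$ such that Algorithm 1 returns the class of $\mathcal M^*$ with probability at least $1-\alpha$ whenever*
$$m\ \ge\ K\,\frac{nW^3\big(n+\log(2/\alpha)\big)}{\lambda_0^2}\;m_0.$$

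The tests in ii) are arbitrary and may be designed with knowledge of $P$. In particular, ii) holds if any discovery method, given $m_0$ samples, returns the class of $\mathcal M^*$ with probability at least $1/2$ under $P$ and at most $1/8$ under every law of a rival. No faithfulness assumption is added.

### 3.5 Back to the motivational example

Call a test of an m-separation $i\perp j\mid S$ between two single vertices *ancestors-only* if $S\subseteq an(\{i,j\})$. These tests include the pairwise Markov property. They are the tests left by the first design principle of LPCMCI when all ancestral relations are known.

**Theorem 3 (Conditioning only on ancestors can lose exponentially).** *For every $T\ge2$ and all $a,b$, let $P$ be the law in (3)–(4). Then:*

**1.)** *$\mathcal M_T$ is a MAG that admits the range $15$, and $\lambda(P,\mathcal M_T)\ge1/100$.*

**2.)** *Every ancestors-only test and every local test of $\mathcal M_T$ has effect size at most $16^{1-T}$.*

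**3.)** *A staircase test of $\mathcal M_T$ has effect size at least $1/4000$.*

The successful test belongs to the crossed pair $X_T,Y_T$. It tests $X_{T-1}$ against $Y_{T-1}$ given their past and the two non-ancestors $U_{T-1},Z_{T-1}$. These two conditions remove the canceling term. Ancestors suffice when CI decisions are exact, as shown in [7], but they need not preserve the effect size.

## 4 The dependence on confounding strength

No choice of conditioning sets improves the power of $\lambda$ in (6).

**Theorem 4 (The exponent of $\lambda$ is optimal).** *There are a MAG $\mathcal M$ on six vertices, Gaussian laws $P_h$ for $0<h\le1/2$, and a constant $c>0$ such that*
$$\tfrac14h^2\le\lambda(P_h,\mathcal M)\le\tfrac12h^2,\qquad ch^2\le D(P_h\|\mathcal M)\le h^2,$$
*while every m-separation of $\mathcal M$, including those between sets, has effect size at most $h^6$.*

## 5 Application to time series

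Consider $N$ series with time-ordered edges and bidirected edges up to lag $\tau$. Put $W=2N(\tau+1)+1$. Since $W$ does not grow with the length of the series, Theorem 1 can be applied to a whole trajectory.

**Corollary 1 (One trajectory).** *Let $P$ be the centered non-singular Gaussian law of $T$ time steps, and let $\mathcal M$ be such a MAG on the $NT$ variables, with $\lambda>0$. If any test refutes $\mathcal M$ from one trajectory, then*
$$\Delta\ge\frac{\lambda^2}{100W^3}\min\Big\{\frac{0.4}{NT},\frac1W\Big\}.$$

For stationary processes, take the vertex set $\{1,\dots,N\}\times\mathbb Z$. Partial correlations are then defined through closed linear spans, and $\lambda$ is the bottom of the spectrum of $\Omega$. The fitted coefficients and $\Omega$ are time invariant. Call the fit *stable* if its lag matrices $B_r$ satisfy $\det(I-\sum_rB_rz^r)\ne0$ for $|z|\le1$. In that case $P_{\mathcal M}$ is a stationary structural process on $\mathcal M$.

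**Corollary 2 (Stationary processes).** *Let $\mathcal M$ be a time-ordered MAG on $\{1,\dots,N\}\times\mathbb Z$ with repeating edges, all of lag at most $\tau$. Let $P$ be a centered stationary Gaussian process with continuous positive definite spectral density. Assume that $\lambda>0$, that $\Delta\le\lambda^2/(100W^4)$, and that the fit is stable. Then*
$$\lim_{T\to\infty}\frac1T\,D\big(P^{1:T}\,\big\|\,P_{\mathcal M}^{1:T}\big)\le\frac{25NW^3}{\lambda^2}\,\Delta,$$
*where the superscript denotes the marginal on $T$ consecutive time steps.*

The bound contains no mixing time and no bound on the spectral density.

## 6 Discussion and future work

The main **strength** of Theorem 1 is its benchmark. It compares CI tests with all the evidence in the distribution, for every MAG with $\lambda>0$. At bounded confounding range and strength, weak tests imply little evidence per variable for any method.

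There are several **limitations**. The results are Gaussian and exclude selection variables. The conditioning sets can be large, and Algorithm 1 searches the candidates exhaustively. Theorem 2 requires independent samples. For one trajectory we compare population effect sizes with the evidence, but do not calibrate the tests. Corollary 2 excludes confounding at unbounded lags. The example in Theorem 3 has tuned, time-varying confounding and says nothing about the typical performance of LPCMCI.

**In summary**, choosing conditioning sets for their effect size, the program of [7], comes polynomially close to the information-theoretic limit in linear Gaussian models with bounded confounding. Pairwise tests given ancestors do not achieve this, even together with the local tests. **Future work** could determine the best power of $W$ and replace the exhaustive search by an efficient one on sparse graphs.

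# Supplementary material

## S1 Terminology and standard facts

We write $pa$, $sp$, $an$ and $de$ for parents, spouses (neighbors by a bidirected edge), ancestors and descendants. Each vertex is its own ancestor and descendant. A set is *ancestral* if it contains its ancestors. A *district* is a connected component of the bidirected edges.

A path is *open* given $S$ if its non-colliders lie outside $S$ and its colliders lie in $an(S)$. Every vertex of an open path is an ancestor of an endpoint or of $S$. Two sets are *m-separated* by $S$ if no open path joins them.

A graph is *ancestral* if it has no directed cycle and no vertex is an ancestor of one of its spouses. It is a MAG if, in addition, every non-adjacent pair can be m-separated. Equivalently, no non-adjacent pair is joined by an *inducing path*, a path whose interior vertices are all colliders and ancestors of an endpoint [16]. For infinite graphs we take the second form as the definition.

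We use three published facts.

**(F1)** Let $X=BX+\varepsilon$, where $B$ is supported on the directed edges of an ancestral graph. Let $\varepsilon$ be non-singular Gaussian, with off-diagonal covariances supported on the bidirected edges. Then $X$ satisfies all m-separations of the graph [12, 16].

**(F2)** For $m\ge n$, all singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ [5].

**(F3)** For centered stationary $N$-variate Gaussian processes with continuous positive definite spectral densities $f$ and $g$, the divergence of the first from the second, per time step, converges to
$$\frac1{4\pi}\int_{-\pi}^{\pi}\big[\operatorname{tr}(g^{-1}f)-\log\det(g^{-1}f)-N\big]\,d\omega$$
by the block Szegő theorem; see [13].

For (1), marginalize to $A\cup B\cup S$. If $Q$ satisfies $A\perp B\mid S$, the divergence of the marginals is $I(A;B\mid S)$ plus the divergences of the laws of $X_S$, of $X_A$ given $X_S$, and of $X_B$ given $X_S$.

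For (2), apply data processing to the decision of the test. For each $Q\in\mathcal N(\mathcal M)$, the quantity $m_0D(P\|Q)$ is at least the divergence of Bernoulli$(1/2)$ from Bernoulli$(1/8)$. This is $\frac12\log\frac{16}7>0.4$.

We view centered random variables as vectors, with covariance as inner product. We write $\Pi_A$ for the projection onto the span of $X_A$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm, and $D(R\|\Omega)$ abbreviates $D(N(0,R)\|N(0,\Omega))$. We repeatedly use
$$2|\sin(\theta/2)|\le\sqrt2\,|\sin\theta|\quad(|\theta|\le\pi/2),\qquad -\tfrac12\log(1-x)\le x\quad(0\le x\le\tfrac12).\tag{S1}$$

## S2 Proofs

**Lemma S1 (Two kinds of separations).** *In an ancestral graph:*

**1.)** *$v\perp F_v\setminus pa(v)\mid pa(v)$.*

**2.)** *Let $A$ be ancestral. If $x,y\in A$ have no children in $A$ and lie in different districts of the subgraph on $A$, then $x\perp y\mid A\setminus\{x,y\}$.*

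**Proof of Lemma S1.** The set $F_v$ is the complement of a set closed under taking descendants, so it is ancestral. A proper ancestor of $v$ cannot descend from $v$ or from a spouse of $v$, so it lies in $F_v$.

**1.)** An open path lies in the ancestral set $F_v\cup\{v\}$, where the only neighbors of $v$ are its parents. Its second vertex is therefore a non-collider in the conditioning set, a contradiction.

**2.)** An open path lies in $A$. All its interior vertices are conditioned on, so they are colliders. Since $x$ and $y$ have no children in $A$, every edge of the path is bidirected. This contradicts the assumption on districts. $\square$

**Proof of Lemma 1.** **1.)** No $x_s$ is an ancestor of $j$, since $an(j)\subseteq F_j\cup\{j\}$. Hence each $x_s$ is an ancestor of $i$. The vertex $i$ is in the list, so $x_k=i$ and $x_1,\dots,x_{k-1}\in F_i$. The symmetric statements hold for the $y_t$. Thus the lists are disjoint, and together with $C$ they exhaust $A$. In particular,
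$$A\cap F_i=C\cup\{x_1,\dots,x_{k-1}\},\qquad A\cap F_j=C\cup\{y_1,\dots,y_{l-1}\}.\tag{S2}$$
The vertices $i,j$ are non-adjacent. A bidirected path between them inside $A$ would be inducing, so $j$ is blue.

**2.)** The only descendant of $j$ in $A$ is $j$. Each $x_s$ therefore descends from a spouse of $j$, which gives $j-w\le x_s\le i$. Hence $1\le k\le i-j+w+1$. Likewise $1\le l\le j-i+w+1$. Both claims follow.

**3.)** The set $C$ is an intersection of ancestral sets. The parents of $x_s$ are proper ancestors of $i$ and precede $x_s$, so by (S2) they lie in $C\cup\{x_1,\dots,x_{s-1}\}$. Thus every set $C\cup\{x_1,\dots,x_s\}$ is ancestral, and so is every set $C\cup\{y_1,\dots,y_t\}$.

In the union of these two sets, $x_s$ has no child. Indeed, the second set is ancestral and omits $x_s$, and the remaining vertices precede $x_s$. The same holds for $y_t$. Vertices of different colors lie in different districts of this union, so Lemma S1 applies. $\square$

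**Proof of Lemma 2.** Consider orderings of the $k+l$ vectors that keep each of the two lists in order. For each ordering, Gram–Schmidt gives an orthonormal frame $(q_z)$. We index the frame by the original vectors $z$, not by their positions.

Suppose $x_s$ immediately precedes $y_t$, and swap them. Their predecessors are exactly $x_1,\dots,x_{s-1},y_1,\dots,y_{t-1}$. Let $u,u'$ be their unit residuals given these predecessors, and write $\gamma_{st}=\sin\theta$ with $|\theta|<\pi/2$. The swap changes only the pair $(q_{x_s},q_{y_t})$, from
$$\Big(u,\ \frac{u'-u\sin\theta}{\cos\theta}\Big)\qquad\text{to}\qquad\Big(\frac{u-u'\sin\theta}{\cos\theta},\ u'\Big).$$
That is,
$$q_{x_s}^{\rm new}=q_{x_s}\cos\theta-q_{y_t}\sin\theta,\qquad q_{y_t}^{\rm new}=q_{x_s}\sin\theta+q_{y_t}\cos\theta.$$

Start from the ordering $x_1,\dots,x_k,y_1,\dots,y_l$. In round $r=1,\dots,k+l-1$, swap all pairs with $t-s=r-k$. Just before that round, $x_s$ has position $s+t-1$ and $y_t$ has position $s+t$, so each swap is allowed. The pairs in a round are disjoint. The round therefore acts on the frame by an orthogonal matrix $O_r$ made of disjoint plane rotations.

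The final ordering is $y_1,\dots,y_l,x_1,\dots,x_k$. Initially $q_{x_k}=g$, and finally $q_{y_l}=g'$. Hence
$$\langle g',g\rangle=(O_{k+l-1}\cdots O_1)_{y_l,x_k}.$$

Obtain $O_r'$ from $O_r$ by replacing each rotation between different colors with the identity. By (S1), $\|O_r-O_r'\|\le\sqrt2\delta$. Each $O_r'$ preserves the red and the blue coordinate subspaces, so the $(y_l,x_k)$ entry of their product is zero. All factors have norm one, so telescoping gives
$$\|O_{k+l-1}\cdots O_1-O'_{k+l-1}\cdots O'_1\|\le\sqrt2\,(k+l-1)\,\delta.\qquad\square$$

**Proof of Lemma 3.** The multiple partial correlation of the local test at $v$ is $\|\Pi_{F_v}e_v\|$. Thus
$$\|\Pi_{F_v}e_v\|\le\delta_v.\tag{S3}$$
If $i\in F_j$, then $e_i$ lies in the span of $X_{F_j}$, because $F_j$ is ancestral. So $|R_{ij}|\le\delta_j$. The case $j\in F_i$ is symmetric.

Otherwise the pair is crossed. Apply Lemma 2 to the vectors $(I-\Pi_C)X_{x_s}$ and $(I-\Pi_C)X_{y_t}$. For different colors, $\gamma_{st}$ is the partial correlation of a staircase test. Lemma 1 therefore gives
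$$|\langle g,g'\rangle|\le\sqrt2\,W\min(\delta_i,\delta_j).$$
By (S2), $g$ is the unit residual of $X_i$ given $A\cap F_i$. This set contains $pa(i)$, so $g$ is the normalization of $e_i-\Pi_{A\cap F_i}e_i$. By (S3), the acute angle between $g$ and $e_i$ has sine at most $\delta_i$. Hence $\|g-e_i\|\le\sqrt2\delta_i$, and similarly $\|g'-e_j\|\le\sqrt2\delta_j$. Therefore
$$|R_{ij}|\le\sqrt2\,W\min(\delta_i,\delta_j)+\sqrt2(\delta_i+\delta_j)\le\frac{W+2}{\sqrt2}(\delta_i+\delta_j).\qquad\square$$

Summing this bound over all pairs would lose a factor $n$. The next lemma avoids that loss.

**Lemma S2 (From correlations to divergence).** *Let $e_1,\dots,e_n$ be linearly independent unit vectors with Gram matrix $R$. Let $\Omega\succeq\lambda I$, $\lambda>0$, be a correlation matrix with $\Omega_{ij}=0$ for $|i-j|>w$. Let $0\le\delta_v\le\lambda/(7W^2)$. Assume that*

*i) the projection of $e_v$ onto $\operatorname{span}\{e_u:u<v-w\}$ has norm at most $\delta_v$, and*

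*ii) $|R_{ij}-\Omega_{ij}|\le(W+2)(\delta_i+\delta_j)/\sqrt2$ for $|i-j|\le w$.*

*Then $D(R\|\Omega)\le11W^3\lambda^{-2}\sum_v\delta_v^2$.*

**Proof of Lemma S2.** Put $s^2=\sum_v\delta_v^2$. Write the lower triangular Cholesky factor of $R$ as $L+J$, where $J$ holds the entries $(v,u)$ with $u<v-w$ and $L$ holds the others. By i), row $v$ of $J$ has norm at most $\delta_v$, so $\|J\|_F\le s$.

Let $\tilde R=LL^\top$ and $E=\tilde R-\Omega$. Both vanish for $|i-j|>w$. The rows of $L$ and of $L+J$ have norm at most one, and $R-\tilde R=J(L+J)^\top+LJ^\top$. So $|R_{ij}-\tilde R_{ij}|\le\delta_i+\delta_j$. With ii) and $W\ge3$ we get $|E_{ij}|\le1.55\,W(\delta_i+\delta_j)$. The symmetric matrix $E$ has at most $W$ non-zero entries per row, so
$$\|E\|\le3.1\,W^2\max_v\delta_v\le\lambda/2,\qquad\|E\|_F\le3.1\,W^{3/2}s.$$
In particular $\tilde R\succeq(\lambda/2)I$ and $\|L^{-1}\|\le\sqrt{2/\lambda}$.

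The matrices $L$ and $L+J$ have the same diagonal, so $\det R=\det\tilde R$. The formula for the Gaussian divergence then gives
$$D(R\|\Omega)=D(\tilde R\|\Omega)+\operatorname{tr}(\Omega^{-1}LJ^\top)+\tfrac12\operatorname{tr}(\Omega^{-1}JJ^\top).$$

The first term is at most
$$D(\tilde R\|\Omega)+D(\Omega\|\tilde R)=\tfrac12\operatorname{tr}(\Omega^{-1}E\tilde R^{-1}E)\le\|E\|_F^2/\lambda^2.$$

For the second term, write $\Omega^{-1}L=(I+\Omega^{-1}E)L^{-\top}$. The matrix $JL^{-1}$ is strictly lower triangular, so $\operatorname{tr}(L^{-\top}J^\top)=0$. The remaining part is at most $\sqrt2\,\lambda^{-3/2}\|E\|_F\|J\|_F$.

The third term is at most $\|J\|_F^2/(2\lambda)$. Since $\lambda\le1$ and $W\ge3$,
$$D(R\|\Omega)\le\Big(\frac{\|E\|_F}{\lambda}+\frac{\|J\|_F}{\sqrt{2\lambda}}\Big)^2\le\frac{(3.1\,W^{3/2}+1)^2s^2}{\lambda^2}\le\frac{11W^3s^2}{\lambda^2}.\qquad\square$$

**Proof of Theorem 1.** **1.)** The first inequality in (5) follows from (1) and Lemmas 1 and S1. The second follows from (F1).

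For the third, the invertible linear map $X\mapsto e$ sends $P$ to $N(0,R)$ and $P_{\mathcal M}$ to $N(0,\Omega)$. Thus $D(P\|P_{\mathcal M})=D(R\|\Omega)$. We check the hypotheses of Lemma S2. First, $\delta_v\le\sqrt{2\Delta}\le\lambda/(7W^2)$. Next, every descendant of $v$ or of a spouse of $v$ has index at least $v-w$. So all $u<v-w$ lie in $F_v$, and (S3) gives i). Lemma 3 gives ii). The claim follows from $\delta_v^2\le2\Delta_v$.

**2.)** If $\Delta>\lambda^2/(100W^4)$, there is nothing to prove. Otherwise use (5) and $\sum_v\Delta_v\le n\Delta$. $\square$

**Lemma S3 (Perturbation).** *Suppose the covariance matrices of $P$ and $\hat P$ satisfy $(1-\epsilon)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma$, with $\epsilon\le1/2$.*

**1.)** *Let $\rho,\hat\rho$ be the absolute values of a (multiple) partial correlation under the two laws. If $\rho=0$, then $\hat\rho\le2\epsilon$. If $\hat\rho\le2\epsilon$, then $\rho\le4\epsilon$.*

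**2.)** *For every MAG of range $W$, $|\lambda(\hat P,\mathcal M)-\lambda(P,\mathcal M)|\le10W\epsilon$.*

**Proof of Lemma S3.** Write $[\cdot,\cdot]$ for the inner product given by $\hat\Sigma$. Then $|[x,y]-\langle x,y\rangle|\le\epsilon\|x\|\|y\|$.

**1.)** Schur complements preserve the semidefinite order, so the same bound holds for conditional covariances. A multiple partial correlation is a maximum of partial correlations over linear combinations. Hence
$$\frac{\rho-\epsilon}{1+\epsilon}\le\hat\rho\le\frac{\rho+\epsilon}{1-\epsilon},$$
which gives both claims.

**2.)** Let $d_v$ be the $[\cdot,\cdot]$-projection of $e_v$ onto the span of its parents. The residual under $\hat P$ is a positive multiple of $e_v-d_v$. Since $\langle e_v,d_v\rangle=0$,
$$(1-\epsilon)\|d_v\|^2\le[d_v,d_v]=[e_v,d_v]\le\epsilon\|d_v\|.$$
So $[d_v,d_v]/[e_v,e_v]\le4\epsilon^2$. By (S1), in the geometry of $\hat P$ the normalizations of $e_v$ and $e_v-d_v$ differ by at most $3\epsilon$. Also, the $\hat P$-correlation of $e_i$ and $e_j$ differs from $R_{ij}$ by at most $2\epsilon/(1-\epsilon)\le4\epsilon$. Each entry of $\Omega$ thus changes by at most $10\epsilon$, and at most $W$ entries per row change. $\square$

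**Proof of Theorem 2.** For a large enough universal $K$,
$$\epsilon^2<\frac{\lambda_0^2}{64000\,nW^3m_0}.\tag{S4}$$
In particular $10W\epsilon\le\lambda_0/4$. By (F2), the hypothesis of Lemma S3 holds with probability at least $1-\alpha$. We work on this event.

The tests of $\mathcal M^*$ have $\rho=0$, and $\lambda(\hat P,\mathcal M^*)\ge3\lambda_0/4$. So $\mathcal M^*$ is retained.

Suppose a rival $\mathcal M$ is retained. Lemma S3 and (S1) give $\lambda(P,\mathcal M)\ge\lambda_0/4$ and $\Delta\le16\epsilon^2$. On the other hand, $0.4/(nm_0)\le1/W$, so (2) and (6) give
$$\Delta\ge\frac{\lambda_0^2}{1600\,W^3}\cdot\frac{0.4}{nm_0}.$$
This contradicts (S4). The selected graph has no more edges than $\mathcal M^*$ and is not a rival, so it is Markov equivalent to $\mathcal M^*$. $\square$

**Proof of Theorem 3.** **1.)** The proper ancestors of $X_t$ are the $X_r,U_r$ with $r<t$, and those of $Y_t$ are the $Y_r,Z_r$ with $r<t$. The vertices $U_t,Z_t$ have none. So the graph is ancestral.

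Each member of a crossed pair has a spouse among the proper ancestors of the other. Hence the only crossed pairs are $X_t,Y_t$ with $t\ge2$. Assign the parity of $t$ to $X_t,U_t$ and the parity of $t+1$ to $Y_t,Z_t$. Bidirected edges preserve parity, so $X_t$ and $Y_t$ lie in different districts. Lemma S1 now separates every non-adjacent pair, so $\mathcal M_T$ is a MAG. Ordering by time allows $w=7$.

The parameter $c_t$ enters the noise covariance only through $\operatorname{cov}(\varepsilon^X_t,\varepsilon^Y_t)=c_t$. All other non-zero noise covariances belong to bidirected edges of $\mathcal M_T$. Thus $P$ comes from a linear SCM on the ancestral graph $\mathcal M_T^+$ obtained by adding all edges $X_t\leftrightarrow Y_t$. The regression residuals are the noises, and $\Omega$ is the noise correlation matrix with all $c_t$ set to zero.

At $c_t=0$ the block in (4) has smallest eigenvalue $3-2\sqrt2$. The map $(\xi,\varepsilon^U)\mapsto(\xi+\varepsilon^U,\varepsilon^U)$ has smallest squared singular value $(3-\sqrt5)/2$. The noise variances are at most $6$. Therefore
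$$\lambda\ge(3-2\sqrt2)(3-\sqrt5)/12>1/100.$$
With $|c_t|\le1/10$, the blocks have smallest eigenvalue above $1/14$. So the actual noise covariance is at least $I/42$.

**2.)** *Local tests.* The variables in an ancestral set span the same space as their noises. For $t\ge2$, the extra spouse $Y_t$ of $X_t$ is a child of its spouse $Y_{t-1}$, so it lies outside $F_{X_t}$. The same holds with $X$ and $Y$ exchanged. Hence all local tests hold exactly, except at $X_1$ and $Y_1$. There the only non-zero covariance with a noise in $F_v$ is $c_1$. This gives $\rho^2\le42c_1^2/6$, and (S1) gives the claimed bound.

*Ancestors-only tests.* Let $i\perp j\mid S$ in $\mathcal M_T$, with $S\subseteq A=an(\{i,j\})$. Open paths in either graph stay in $A$. Unless $\{i,j\}=\{X_s,Y_t\}$ for some $s,t$, the two graphs agree on $A$, and the effect size is zero by (F1). Since $X_s$ and $Y_t$ are adjacent for $|s-t|=1$, two cases remain up to symmetry.

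*Case $s\ge t+2$.* Let $A'$ be the part of $A$ after time $t$. It contains only vertices of the series $X$ and $U$. In $\mathcal M_T^+$, every edge between $A'$ and $A\setminus A'$ has an arrowhead at its endpoint in $A'$. That endpoint is $X_{t+1}$ or $U_{t+1}$, and both are spouses of $Y_t$ in $\mathcal M_T$.

Suppose there is an open path from $X_s$ to $Y_t$ in $\mathcal M_T^+$. Cut it at the vertex $z$ from which it first leaves $A'$, and append $z\leftrightarrow Y_t$. The collider status of $z$ is unchanged, so the result is an open path in $\mathcal M_T$, a contradiction. The effect size is again zero by (F1).

*Case $s=t$.* We claim that $S$ contains all vertices before time $t$. Otherwise let $r<t$ be the latest time with a missing vertex. Follow the two disjoint paths
$$X_t\leftrightarrow Y_{t-1}\leftrightarrow X_{t-2}\leftrightarrow\cdots,\qquad Y_t\leftrightarrow X_{t-1}\leftrightarrow Y_{t-2}\leftrightarrow\cdots$$
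back to time $r+1$. If $X_r\notin S$, join their ends by $X_{r+1}\leftarrow X_r\leftrightarrow Y_{r+1}$. If $X_r\in S$ and $U_r\notin S$, join them by $X_{r+1}\leftarrow U_r\leftrightarrow X_r\leftrightarrow Y_{r+1}$. The cases of $Y_r$ and $Z_r$ are symmetric. Each resulting path is open, which proves the claim.

For $t\ge2$, the pair $(\xi_t,\zeta_t)$ is independent of the past and $(\varepsilon_t^U,\varepsilon_t^Z)$ taken together. The latter pair depends on the past only through $(\xi_{t-1},\zeta_{t-1})$. A Schur complement in (4) gives
$$\operatorname{cov}(X_t,Y_t\mid\text{past})=c_t+\frac{4c_{t-1}}{1-c_{t-1}^2}=0.$$
For $t=1$ the correlation is $c_1/6$, so the effect size is at most $16^{1-T}$.

**3.)** For the crossed pair $X_T,Y_T$, the two lists are $(X_{T-1},X_T)$ and $(Y_{T-1},Y_T)$. The set $C$ consists of $U_{T-1}$, $Z_{T-1}$ and all vertices before time $T-1$. The vertex $Y_{T-1}$ is red and $X_{T-1}$ is blue. Their residuals given $C$ are $\zeta_{T-1}$ and $\xi_{T-1}$, with correlation $c_{T-1}$. By (4), $|c_{T-1}|>1/41$. The effect size is therefore at least $c_{T-1}^2/2>1/4000$. $\square$

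**Proof of Theorem 4.** Take the vertices $G,H,X_1,X_2,Y_1,Y_2$, with directed edges $G\to X_1$ and $H\to Y_1$. Leave the four pairs $X_i,Y_j$ and the pair $G,H$ non-adjacent. Join all other pairs by bidirected edges. The graph is ancestral and has the separations
$$G\perp H,\qquad X_2\perp Y_2,\qquad X_1\perp Y_2\mid G,\qquad X_2\perp Y_1\mid H,\qquad X_1\perp Y_1\mid G,H.\tag{S5}$$
So it is a MAG.

Each separating set $S$ in (S5) is unique. Every other vertex is a collider between $G$ and $H$, which settles that pair. For $X_2,Y_j$, the path $X_2\leftrightarrow G\leftrightarrow Y_j$ forces $G,X_1\notin S$. For $X_1,Y_j$, the path $X_1\leftarrow G\leftrightarrow Y_j$ forces $G\in S$, and then $X_1\leftrightarrow X_2\leftrightarrow G\leftrightarrow Y_j$ forces $X_2\notin S$. Membership of $H,Y_1,Y_2$ is determined symmetrically. A separation between larger sets would give some pair two different separating sets. Thus (S5) lists all m-separations.

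Under $P_h$, let $G,H,X_2,Y_2,U,Z$ be jointly Gaussian with unit variances, uncorrelated except that $\operatorname{cov}(U,Z)=h$. Put $X_1=X_2+hU$ and $Y_1=Y_2+hZ$. The first four statements of (S5) hold exactly. The last has partial correlation $h^3/(1+h^2)$, so its effect size is at most $h^6$. All regression coefficients vanish, and
$$\lambda=1-(1+h^2)^{-1/2}\in[h^2/4,\,h^2/2].$$
Making $U$ and $Z$ independent gives a law in $\mathcal N(\mathcal M)$ by (F1). Hence $D(P_h\|\mathcal M)\le-\frac12\log(1-h^2)\le h^2$.

Now let $Q\in\mathcal N(\mathcal M)$ have covariance form $\sigma$. Regard $U=(X_1-X_2)/h$ and $Z=(Y_1-Y_2)/h$ as functions of the observed variables. Expanding $\sigma(X_1-X_2,Y_1-Y_2)$ by means of (S5) gives
$$h\,\sigma(U,Z)=\frac{\sigma(X_1,G)\,\sigma(Z,G)}{\sigma(G,G)}+\frac{\sigma(U,H)\,\sigma(Y_1,H)}{\sigma(H,H)}.\tag{S6}$$
Write $D(P_h\|Q)=\kappa^2$ with $\kappa\ge0$. We may assume $\kappa\le h$. Each eigenvalue $\mu$ of $\Sigma_Q^{-1}\Sigma_{P_h}$ satisfies $\mu-1-\log\mu\le2\kappa^2\le1/2$. So $\mu$ is bounded above and below by universal positive constants, and $|1/\mu-1|=O(\kappa)$.

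In the coordinates $(G,H,X_2,Y_2,U,Z)$, the covariance of $P_h$ has norm at most $3/2$. Its entries therefore differ from those of $Q$ by $O(\kappa)$, and both denominators in (S6) are bounded below. Equation (S6) yields $h\,(h-O(\kappa))=O(\kappa^2)$, with universal constants. Thus $\kappa^2\ge ch^2$. $\square$

**Proof of Corollary 1.** Apply (2) with $m_0=1$ and (6) with $n=NT$. $\square$

**Proof of Corollary 2.** Order the vertices by time and by a fixed topological order within each time step. The proofs of Lemmas S1 and 1 apply unchanged, and the two lists of each crossed pair are finite. Since the spectral density is bounded above and below, finitely many variables remain linearly independent after projecting out the closed span of any set of other variables. The proof of Lemma 3 therefore applies as well.

Let $R_T$ and $\Omega_T$ be the blocks of $R$ and $\Omega$ for $T$ consecutive time steps. We have $\Omega_T\succeq\lambda I$. As in the proof of Theorem 1, Lemma S2 gives
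$$\frac1T\,D(R_T\|\Omega_T)\le\frac{25NW^3}{\lambda^2}\,\Delta.$$

Both $P$ and $P_{\mathcal M}$ are mapped to their residual processes by the same filter. By stability, this filter is invertible on the unit circle. It therefore replaces $g^{-1}f$ in (F3) by a similar matrix and leaves the integral unchanged. The divergence per time step of $P$ from $P_{\mathcal M}$ thus equals the limit of the left side. $\square$
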